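\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{clr}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Optimal control and Arrhenius law for the shallow lake problem: elementary proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main theorems of Koutsimpela and Loulakis (arXiv:2401.07642). The first states that the deterministic and the stochastic shallow lake problem, with a sigmoid recycling rate and a finite value function $V$, have the optimal feedback control $-1/V'$. The derivative is one-sided when the deterministic lake starts at a kink of $V$. The second is the Arrhenius law for an optimally controlled one-dimensional diffusion whose noise-dependent potentials satisfy a uniform growth bound and have a double-well limit. The proofs use no viscosity solutions, phase-plane analysis or semiconvexity estimates.
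\end{abstract}

\section{Introduction}

In the shallow lake problem \cite{MXZ}, a planner chooses the rate $u(t)>0$ at which phosphorus is discharged into a lake. The stock of phosphorus evolves by
\begin{equation}\label{dyn}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)\,dt+\sigma x(t)\,dW_t,\qquad x(0)=x_0\ge0 .
\end{equation}
Here $b>0$ is the natural rate of removal and $\sigma\ge0$ is the size of its fluctuations. The function $r$ describes recycling from the sediment, the standard example being $x^2/(1+x^2)$.

Discharging is profitable and pollution is costly. Given a weight $c>0$ and a discount rate $\rho>0$, the benefit and the value function are
\[
J(x_0;u)=\EE\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx(t)^2\big)\,dt,
\qquad V(x_0)=\sup_u J(x_0;u).
\]
It is not obvious that the supremum is attained, because the control set is not compact, the logarithm is singular and $r$ is not concave. When $\sigma=0$ there may also be Skiba points, from which two optimal paths leave and at which $V$ has a kink \cite{Wag}.

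Bartaloni \cite{Bar1,Bar2} obtained existence for $\sigma=0$, under restrictions on the parameters, through localization lemmas and diagonal procedures. Koutsimpela and Loulakis \cite[Theorem 3]{KL24} removed the restrictions, included the noisy case and identified the optimal control as $-1/V'$. For $\sigma=0$ they build a candidate value function from the phase portrait of the Pontryagin system \cite{Wag,KZ}, and compare it with $V$ by means of a comparison principle for constrained viscosity solutions. For $\sigma>0$ they start from the gradient estimates and the viscosity characterization of $V$ in \cite{KLS,KL23}.

Noise makes the optimally controlled lake switch between its equilibria, in a potential that itself depends on the noise. The other main result of \cite{KL24}, Theorem 4 there, is an Arrhenius law for such potentials. Its key step is the convergence of the derivatives of the value functions. This is obtained, following \cite{FlS}, from a semiconvexity estimate for the twice differentiated Hamilton--Jacobi--Bellman (HJB) equation.

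This paper proves both theorems directly, under weaker hypotheses, from three observations.
\begin{itemize}
\item For $\sigma=0$, the square roots of a maximizing sequence are bounded in a Hilbert space. Since $r$ is monotone, passing to their weak limit can only lower the pollution.
\item For $\sigma>0$, the constraint $u\le N$ turns the HJB equation into a Lipschitz ordinary differential equation, which we solve by shooting. For an explicit $N$, removing the constraint changes nothing.
\item Locally, the HJB equation lets the derivative of the value function cross a suitably chosen level at most once. This alone forces the derivatives to converge.
\end{itemize}

The other ingredients are classical: differentiability of the value along optimal paths by touching it from both sides \cite{CS}, upper and lower solutions \cite{DH}, verification \cite{FS}, and Laplace's method for the mean hitting time, which \cite{KL24} also uses. Bounds like \eqref{coer} and the use of monotonicity go back to \cite{Bar1,KLS}. Controls bounded by $N$ were shown to be nearly optimal in \cite[Lemma 2.2]{KL23}. Lemma \ref{conv} is close in spirit to the one-dimensional regularity result of Jensen and Souganidis \cite{JS}. No result of these works is assumed below.

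\section{The general setting and the main results}

\subsection{Existence of optimal control}

Let $W$ be a Brownian motion with respect to a filtration that satisfies the usual conditions. A control is admissible if it is positive, adapted, almost surely locally integrable, and $\EE\int_0^\infty e^{-\rho t}\ln^+u\,dt<\infty$.

\begin{asm}\label{Ar}
The function $r\in C^1([0,\infty))$ is non-decreasing, $r(0)=0$, and both $r$ and $r'$ are bounded.
\end{asm}

This is implied by Assumption 1 of \cite{KL24}.

\begin{thm}\label{T1}
Let Assumption \ref{Ar} hold and let $0\le\sigma^2<\rho+2b$. For every $x_0\ge0$ there is an optimal control $u^*$ which, together with its path $x^*$, satisfies
\begin{equation}\label{fb}
u^*(t)=-\frac1{V'(x^*(t))},\qquad t\ge0 .
\end{equation}
If $\sigma>0$, then $V\in C^1([0,\infty))\cap C^2((0,\infty))$. If $\sigma=0$, then $V$ is differentiable at $x^*(t)$ for all $t>0$. Should it fail to be differentiable at $x_0$, then \eqref{fb} holds at $t=0$ with the one-sided derivative on the side to which $x^*$ moves.
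\end{thm}

\begin{rmk}
Both provisos are implicit in \cite[Theorem 3]{KL24}. At a Skiba point only one-sided derivatives exist, and $V\equiv-\infty$ when $\sigma^2\ge\rho+2b$ \cite[Proposition 2]{KL23}.
\end{rmk}

\subsection{Generalization of the Arrhenius law}

Consider now a controlled diffusion $dx=f(x,u)\,dt+\sqrt{2\eps}\,dW_t$ on $\RR$, with $f$ continuous, running reward $G(x,u)$ and discount rate $\rho$. Let $V_\eps$ be its value function and let $H(x,p)=\sup_u\{f(x,u)p+G(x,u)\}$.

\begin{asm}\label{AH}
For all small $\eps>0$ the following hold.
\begin{enumerate}[(i)]
\item $V_\eps\in C^2(\RR)$ and $\eps V_\eps''=\rho V_\eps-H(x,V_\eps')$.
\item $V_\eps'$ is locally bounded, uniformly in $\eps$, and $V_\eps$ converges locally uniformly to a function $V_0$ as $\eps\to0$.
\item $H$ is continuous and, for each $x$, $H(x,\cdot)$ is constant on no interval.
\item There is an optimal feedback control $g(x,V_\eps'(x))$, with $g$ continuous.
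\end{enumerate}
\end{asm}

In place of (iii), \cite{KL24} requires $H\in C^2$ and $H_{pp}>0$. The convergence in (ii) is relation (2.8) of \cite{KL24}, which defines $V_0$ there. If it is known only along a sequence, our results hold along that sequence. By (ii), $V_0$ is locally Lipschitz and hence differentiable almost everywhere, so we may set
\[
F_\eps(x)=-\int_0^x f\big(y,g(y,V_\eps'(y))\big)\,dy,\qquad \eps\ge0 .
\]
For $\eps>0$ the optimally controlled process solves
\begin{equation}\label{grad}
dx^\eps(t)=-F_\eps'(x^\eps(t))\,dt+\sqrt{2\eps}\,dW_t .
\end{equation}
The convergence of $F_\eps$ to $F_0$ will come from the next lemma.

\begin{lemma}\label{conv}
Let $I,P$ be open intervals, let $H\in C(I\times P)$, and suppose that for each $x$ the function $H(x,\cdot)$ is constant on no interval. Let $V_\eps\in C^2(I)$, with $V_\eps'(I)\subset P$, solve
\[
\nu_\eps(x)V_\eps''=\rho V_\eps-H(x,V_\eps'),\qquad\text{where }\nu_\eps>0 .
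\]
If $V_\eps\to V_0$ locally uniformly, then $V_\eps'(x)\to V_0'(x)$ at every point $x$ where $V_0$ is differentiable.
\end{lemma}

We call $F_0$ a \emph{double well}, with minima $x_\pm$ and maximum $x_*\in(x_-,x_+)$, if it decreases on $(-\infty,x_-]$ and $[x_*,x_+]$ and increases on $[x_-,x_*]$ and $[x_+,\infty)$.

\begin{thm}\label{T2}
Let Assumption \ref{AH} hold and let $F_0$ be a double well. Suppose that $F_\eps(x)\ge k_1x^q-k_2$ for $x>M$, where $k_1,q,M>0$ and $k_2\in\RR$ do not depend on $\eps$. Then $\tau^\eps=\inf\{t\ge0:x^\eps(t)\le x_-\}$ satisfies
\begin{equation}\label{law}
\lim_{\eps\to0}\eps\ln\EE_{x_+}[\tau^\eps]=F_0(x_*)-F_0(x_+).
\end{equation}
\end{thm}

This contains \cite[Theorem 4]{KL24}, where $F_0$ is also assumed to be $C^1$ near $x_\pm$ and $x_*$.

Section 3 records two elementary inequalities for the lake. Section 4 proves Theorem \ref{T1}. Section 5 proves Lemma \ref{conv} and Theorem \ref{T2}, independently of Sections 3 and 4, and then applies them to the lake. The comparison principle and the further estimates of \cite{KL24} are not needed, and we do not reprove them.

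\section{Framework}

Write $h(x)=r(x)-bx$ and $a=\sup r$, and let $L$ be a Lipschitz constant for both $r$ and $h$. Then $|h(x)|\le Lx$ and $-bx\le h(x)\le a-bx$. Set
\[
A=\frac{c}{\rho+2b-\sigma^2},\qquad K=\frac{(b+\rho)^2}{4c\rho},
\qquad\text{so that}\quad (b+\rho)x-cx^2\le\rho K .
\]
Fix a number $N$, independent of $\sigma$, with
\begin{equation}\label{N}
\ln N>1+a+c+\rho K,\qquad \frac1N\le\frac{2c}{\rho+2b}\le 2A .
\end{equation}

Let $Z_t=e^{\sigma W_t-(b+\sigma^2/2)t}$, and note that $c\int_0^\infty e^{-\rho t}\,\EE Z_t^2\,dt=A$. In terms of $x/Z$, equation \eqref{dyn} is a pathwise Lipschitz ordinary differential equation. Hence it has a unique strong solution for every control, and
\begin{equation}\label{voc}
\frac{x(t)}{Z_t}=x_0+\int_0^t\frac{u(s)+r(x(s))}{Z_s}\,ds .
\end{equation}
In particular, $x/Z$ increases and $x(t)>0$ for $t>0$. Part (i) of the next lemma is the argument of \cite[Lemma 3.4]{KLS}.

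\begin{lemma}\label{basic}
Let $u$ be admissible.
\begin{enumerate}[(i)]
\item If $0\le x_0<y_0$, then $J(y_0;u)\le J(x_0;u)-A(y_0^2-x_0^2)$.
\item If $\tau$ is a bounded stopping time, then
$A\,\EE[e^{-\rho\tau}x(\tau)^2]\le\EE\int_\tau^\infty e^{-\rho t}cx(t)^2\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By uniqueness the two paths satisfy $x\le y$, so $r(x)\le r(y)$. Thus \eqref{voc} gives $y(t)\pm x(t)\ge(y_0\pm x_0)Z_t$. Multiply these two inequalities and integrate.

(ii) We have $x(\tau+t)\ge x(\tau)Z_{\tau+t}/Z_\tau$. The last ratio is independent of the past at time $\tau$ and is distributed as $Z_t$. Square and integrate.
\end{proof}

\section{Optimality of the feedback control}

\subsection{Deterministic shallow lake problem}

Let $\sigma=0$. The benefit of a random control is an average of benefits of non-random ones, so it is enough to consider the latter. Write $dm=e^{-\rho t}dt$.

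\begin{proof}[Proof of Theorem \ref{T1} ($\sigma=0$)]
\emph{Step 1: the supremum is attained.}
By \eqref{voc} and Tonelli's theorem, $\int u\,dm\le(b+\rho)\int x\,dm\le K+\int cx^2\,dm$. Since $\ln u\le u/2$,
\begin{equation}\label{coer}
J(x_0;u)\le K-\tfrac12\int u\,dm .
\end{equation}
The control $u\equiv1$ has a bounded path, so $-\infty<V\le K$.

Let $u_n$ be a maximizing sequence, with paths $x_n$. By \eqref{coer}, we may assume that $\sqrt{u_n}$ converges weakly in $L^2(m)$ to some $w\ge0$. Put $u=w^2$. On the non-negative functions in $L^2(m)$, the functional $z\mapsto\int(z-\ln z)\,dm$ is convex, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. As $z\mapsto\int z\,dm$ is weakly continuous,
\begin{equation}\label{usc}
\int\ln u\,dm\ge\limsup_n\int\ln u_n\,dm\ge V(x_0).
\end{equation}
In particular $u>0$ almost everywhere, and $u\in L^1(m)$ is admissible.

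Let $x$ be the path of $u$. Put $\underline x=\liminf x_n$ and $r(\infty)=a$, and take the lower limit in \eqref{voc}. Weak lower semicontinuity of weighted $L^2$ norms handles the control term, and Fatou's lemma with the monotonicity of $r$ handles the other:
\[
\underline x(t)\ge x_0e^{-bt}+\int_0^te^{-b(t-s)}\big(u(s)+r(\underline x(s))\big)\,ds .
\]
Hence $(x-\underline x)^+(t)\le L\int_0^t(x-\underline x)^+ds$, and Gronwall's inequality gives $x\le\underline x$. By Fatou's lemma, $\int x^2\,dm\le\liminf\int x_n^2\,dm$. Together with \eqref{usc}, this shows that $u$ is optimal.

\smallskip
\emph{Step 2: $V$ is differentiable along the path.}
Fix $0\le s<t$ and a bounded measurable function $\phi$. For small $|\theta|$, let $X$ be the path that starts from $y$ at time $s$ and is driven by $(1+\theta\phi)u$. Concatenation of controls gives
\begin{equation}\label{dp}
e^{-\rho s}V(y)\ge\int_s^t\big(\ln u+\ln(1+\theta\phi)-cX^2\big)\,dm+e^{-\rho t}V(X(t)).
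\end{equation}
Equality holds at $(y,\theta)=(x(s),0)$, because $u$ is optimal. Since $h\in C^1$, both $X$ and the integral are $C^1$ functions of $(y,\theta)$. At $(x(s),0)$,
\[
\partial_\theta X(\tau)=\Gamma(\tau)\int_s^\tau\frac{u\phi}{\Gamma}\,d\zeta,
\qquad \Gamma(\tau)=\exp\int_0^\tau h'(x(\zeta))\,d\zeta .
\]

Take $s>0$ and $\phi=1$. Then $\partial_\theta X(t)>0$, so $y$ and $z=X(t)$ can serve as local coordinates. In these coordinates, \eqref{dp} reads
\[
e^{-\rho s}V(y)-e^{-\rho t}V(z)\ge S(y,z)
\]
near $(x(s),x(t))$, with $S\in C^1$ and with equality at that point. Freezing $z$ shows that a $C^1$ function touches $V$ from below at $x(s)$. Freezing $y$ shows that one touches $V$ from above at $x(t)$. Every positive time can play both roles, so $V$ is differentiable at $x(t)$ for all $t>0$.

\smallskip
\emph{Step 3: the feedback formula.}
Take $s=0$ and $y=x_0$. The right side of \eqref{dp} is maximal at $\theta=0$, so
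\[
\int_0^t\big(\phi-2cx\,\partial_\theta X\big)\,dm+e^{-\rho t}V'(x(t))\,\partial_\theta X(t)=0 .
\]
Since $\phi$ is arbitrary, Fubini's theorem yields
\[
\frac{e^{-\rho s}\Gamma(s)}{u(s)}=2c\int_s^t\Gamma x\,dm-e^{-\rho t}\Gamma(t)V'(x(t))
\qquad\text{for a.e. }s\in[0,t].
\]
The right side is continuous and decreasing in $s$, and it is positive almost everywhere, hence on $[0,t)$. As $t$ is arbitrary, $u$ has a continuous positive version on $[0,\infty)$. For this version the identity holds for all $s\le t$, and $s=t$ gives \eqref{fb} for $t>0$.

It remains to treat $t=0$. If $x(t_k)=x_0$ for some positive times $t_k\to0$, then $V'(x_0)=-1/u(t_k)\to-1/u(0)$. Otherwise $x(t)$ lies strictly on one side of $x_0$ for small $t>0$. Each nearby point $y$ on that side is first reached at a time $t_y$, and $t_y\to0$ as $y\to x_0$. Then $V(y)\to V(x_0)$ by the equality in \eqref{dp}, and $V'(y)=-1/u(t_y)\to-1/u(0)$. By the mean value theorem, $-1/u(0)$ is the one-sided derivative of $V$ at $x_0$.
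\end{proof}

\subsection{Stochastic shallow lake problem}

Let $0<\sigma^2<\rho+2b$. With $N$ as in \eqref{N}, define
\[
\Lambda(p)=\max_{0<u\le N}(up+\ln u),\qquad H_N(x,p)=\Lambda(p)+h(x)p-cx^2 .
\]
The maximizer $\mu(p)=1/\max(-p,1/N)$ is Lipschitz, and $\Lambda$ is an increasing Lipschitz bijection of $\RR$. For $p\le-1/N$, $\mu(p)=-1/p$ is also the maximizer over all $u>0$. We first solve the equation
\begin{equation}\label{hjb}
\mathcal Gv:=\tfrac12\sigma^2x^2v''+H_N(x,v')-\rho v=0\qquad\text{on }(0,\infty).
\end{equation}

\begin{lemma}\label{ode}
Equation \eqref{hjb} has a $C^2$ solution with $-2Ax^2-B\le v\le K-x$, for some constant $B$.
\end{lemma}

\begin{proof}
Call the two bounds $\alpha$ and $\beta$. Since $\Lambda(-1)=-1$ and $\Lambda(p)\ge p$,
\[
\mathcal G\beta\le(b+\rho)x-cx^2-\rho K\le0,\qquad
\mathcal G\alpha\ge cx^2-4A(1+a)x+\rho B .
\]
Choose $B$ so large that $\mathcal G\alpha\ge0$ and $\alpha\le\beta$.

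Equation \eqref{hjb} expresses $v''$ as a globally Lipschitz function of $(v,v')$, locally uniformly in $x>0$. So Cauchy data at any point determine a solution on all of $(0,\infty)$, which depends continuously on the point and the data.

Fix $n\ge2$ and consider the solutions with $v(1/n)=\beta(1/n)$. Let $d$ be the difference of two of them, with $d'(1/n)>0$. On $[1/n,n]$, as long as $d'>0$ we have $d\ge0$, and hence $d''\ge-C_nd'$ for a constant $C_n$. Therefore $d'\ge e^{-nC_n}d'(1/n)$ on the whole interval. It follows that $v(n)$ takes every real value as the initial slope varies. Let $v_n$ be the solution that equals $\beta$ at both endpoints.

At a positive interior maximum of $v_n-\beta$ we would have $\mathcal Gv_n<\mathcal G\beta\le0$, which is impossible. The same reasoning applies to $\alpha-v_n$, so $\alpha\le v_n\le\beta$ on $[1/n,n]$. By the mean value theorem, there are $\xi_n\in[1,2]$ for which $(\xi_n,v_n(\xi_n),v_n'(\xi_n))$ is bounded. Any limit point of these Cauchy data gives the required solution.
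\end{proof}

\begin{lemma}\label{zero}
The function $v$ extends to $C^1([0,\infty))$, and $v'\le-1/N$ on $[0,1]$.
\end{lemma}

\begin{proof}
Put $R_\lambda(x)=H_N(x,\lambda)-\rho v(x)$. We claim that, for $y>0$ and $\lambda\in\RR$,
\begin{equation}\label{slope}
\inf_{(0,y)}R_\lambda>0\ \Rightarrow\ v'(y)\le\lambda,
\qquad
\sup_{(0,y)}R_\lambda<0\ \Rightarrow\ v'(y)\ge\lambda .
\end{equation}
Suppose that $v'(y)>\lambda$. For small $\kappa>0$, the function $v(x)-\lambda x-\kappa\ln x$ has positive derivative at $y$ and tends to $+\infty$ at $0$. So it has a minimum at some $\xi\in(0,y)$, where $v'=\lambda+\kappa/\xi$ and $\xi^2v''\ge-\kappa$. Since $\Lambda$ increases and $|h(\xi)|\le L\xi$, equation \eqref{hjb} gives $R_\lambda(\xi)\le\kappa(L+\sigma^2/2)$. Letting $\kappa\to0$ proves the first implication. The second follows in the same way from a maximum of $v(x)-\lambda x+\kappa\ln x$.

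As $x\to0$ we have $H_N(x,\lambda)\to\Lambda(\lambda)$. Thus \eqref{slope} gives, with all limits taken at $0$,
\[
\Lambda^{-1}(\rho\liminf v)\le\liminf v'\le\limsup v'\le\Lambda^{-1}(\rho\limsup v).
\]
The outer terms are finite, so $v'$ is bounded near $0$ and $v$ has a limit there. The outer terms then coincide, so $v'$ has a limit too.

Finally, $R_{-1/N}\ge\ln N-1-a-c-\rho K>0$ on $(0,1)$, and \eqref{slope} gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} ($\sigma>0$)]
For an admissible control $u$ with path $x$, put
\[
D=\Lambda(v'(x))-uv'(x)-\ln u,\qquad \tau_n=n\wedge\inf\{t:x(t)\ge n\}.
\]
It\^o's formula and \eqref{hjb} give
\begin{equation}\label{ito}
v(x_0)=\EE\big[e^{-\rho\tau_n}v(x(\tau_n))\big]+\EE\int_0^{\tau_n}e^{-\rho t}\big(\ln u-cx^2+D\big)\,dt .
\end{equation}
If $x_0=0$, apply the formula from time $\delta>0$ and let $\delta\to0$. This is legitimate because $v$, $v'$ and, by \eqref{hjb}, $x^2v''$ are continuous up to $0$. We draw two conclusions from \eqref{ito}.

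(a) \emph{If $D\ge0$, then $J(x_0;u)\le v(x_0)$.} We may assume that $J(x_0;u)>-\infty$, so that $e^{-\rho t}\ln u$ and $e^{-\rho t}x^2$ are integrable. Since $|v|\le C(1+x^2)$, the first expectation in \eqref{ito} tends to $0$ by Lemma \ref{basic}(ii). Drop $D$ and use dominated convergence.

(b) \emph{The feedback $u^*=\mu(v'(x))$ satisfies $J(x_0;u^*)\ge v(x_0)$.} The function $\mu\circ v'$ takes values in $(0,N]$, is continuous on $[0,\infty)$ and is locally Lipschitz on $(0,\infty)$. For $x_0>0$ the closed-loop equation therefore has a unique strong solution, which by \eqref{voc} neither reaches $0$ nor explodes. By uniqueness these solutions decrease as $x_0\downarrow0$. By bounded convergence in \eqref{voc}, their limit is a solution starting from $0$. In every case $u^*$ is admissible and $D=0$. Now let $n\to\infty$ in \eqref{ito}, using $v\le K$ in the first term and monotone convergence in the second, where $\ln u^*-cx^2\le\ln N$.

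Let $0\le x_0<y_0$, and let $u^*$ be the control process that (b) produces from $y_0$. Since $u^*\le N$, it has $D\ge0$ from any starting point. By (b), Lemma \ref{basic}(i) and (a),
\[
v(y_0)\le J(y_0;u^*)\le J(x_0;u^*)-A(y_0^2-x_0^2)\le v(x_0)-A(y_0^2-x_0^2).
\]
Hence $v'(x)\le-2Ax\le-1/N$ for $x\ge1$. With Lemma \ref{zero}, this gives $v'\le-1/N$ everywhere. Consequently $\mu(v')=-1/v'$, and $D\ge0$ for \emph{every} admissible control. By (a) and (b), $V=v$ and the feedback \eqref{fb} is optimal.
\end{proof}

\section{Generalization of the Arrhenius law}

\subsection{Proof of Lemma \ref{conv}}

Let $V_0$ be differentiable at $x$, and suppose that $\limsup V_\eps'(x)>V_0'(x)$. Choose $\lambda\in P$ strictly between these two values with $H(x,\lambda)\ne\rho V_0(x)$. Then choose $\delta>0$ so small that $\rho V_0-H(\cdot,\lambda)$ has no zero on $Q=[x-\delta,x+\delta]$, and that the mean slope of $V_0$ on each half of $Q$ is less than $\lambda$. For small $\eps$, the function $V_\eps$ has both properties as well.

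By the equation, $V_\eps''$ has one and the same strict sign at all points of $Q$ where $V_\eps'=\lambda$. So there is at most one such point. If $V_\eps'(x)>\lambda$, it follows that $V_\eps'>\lambda$ on an entire half of $Q$, which contradicts the bound on the mean slope. Thus $V_\eps'(x)\le\lambda$ for all small $\eps$, contrary to the choice of $\lambda$. The lower limit is treated symmetrically. \qed

\subsection{Proof of Theorem \ref{T2}}\label{laplace}

By Lemma \ref{conv}, $V_\eps'\to V_0'$ almost everywhere. By bounded convergence, $F_\eps\to F_0$ locally uniformly. The rest of the proof uses only this convergence, equation \eqref{grad} with $F_\eps\in C^1$, and the hypotheses on the potentials.

We first derive the classical formula for the mean hitting time. Put
\[
\Psi_\eps(z,y)=F_\eps(z)-F_\eps(y),\quad
s(x)=\int_{x_-}^xe^{F_\eps(z)/\eps}dz,\quad
\varphi(x)=\frac1\eps\int_{x_-}^x\int_z^\infty e^{\Psi_\eps/\eps}\,dy\,dz .
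\]
The generator $\eps\partial^2-F_\eps'\partial$ maps $s$ to $0$ and $\varphi$ to $-1$. The function $\varphi-\frac{\varphi(n)}{s(n)}s$ vanishes at $x_-$ and at $n$, so by It\^o's formula it is the mean exit time from $(x_-,n)$. At $+\infty$ we have $s\to\infty$ and $\varphi'/s'\to0$, so $\varphi(n)/s(n)\to0$. Monotone convergence now gives
\[
\eps\,\EE_{x_+}[\tau^\eps]=\iint_Te^{\Psi_\eps/\eps},\qquad T=\{(z,y):x_-\le z\le x_+,\ y\ge z\}.
\]

Since $F_0$ is a double well, the maximum of $\Psi_0$ on $T$ is $\Delta=F_0(x_*)-F_0(x_+)$, attained at the interior point $(x_*,x_+)$. For small $\eps$, the growth hypothesis gives $\Psi_\eps\le C-k_1|y|^q$ on $T$, with $C$ independent of $\eps$. Hence $\Delta_\eps:=\sup_T\Psi_\eps\to\Delta$ and $\iint_Te^{\Psi_\eps}\le C'$. Given $\eta>0$, there is a square $Q\subset T$ around $(x_*,x_+)$ on which $\Psi_\eps\ge\Delta-\eta$ for all small $\eps$. Thus
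\[
|Q|\,e^{(\Delta-\eta)/\eps}\le\eps\,\EE_{x_+}[\tau^\eps]\le C'e^{(1/\eps-1)\Delta_\eps},
\]
and \eqref{law} follows. \qed

\subsection{Application to the shallow lake problem}

Put $\eps=\sigma^2/2$ and write $V_\eps$ for the value function of the lake. By Theorem \ref{T1} and It\^o's formula, $\ln x^*$ solves \eqref{grad} with
\[
F_\eps(y)=\eps y+\int_1^{e^y}\Big(\frac1{V_\eps'(x)}-h(x)\Big)\frac{dx}{x^2}.
\]
The same formula defines $F_0$, since by Lemma \ref{basic}(i) $V_0$ is decreasing with $V_0'(x)\le-2Ax$ almost everywhere. In \cite[Section 5.4]{KL24}, the application to the lake relies on a uniform gradient bound, proved under the extra hypothesis $r(x)<bx$. Lemma \ref{conv} needs no such bound.

\begin{clr}
If Assumption \ref{Ar} holds and this $F_0$ is a double well, then \eqref{law} holds for the process $\ln x^*$.
\end{clr}

\begin{proof}
We have seen that $u^*\le N$ when $\sigma>0$. This is also true when $\sigma=0$. Where $x^*\ge1$, it follows from $V_0'\le-2Ax$. Where $x^*\le1$, differentiate the equality in \eqref{dp} with respect to $t$ to get
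\[
\ln u^*=\rho V_0(x^*)+1+h(x^*)/u^*+c(x^*)^2 ,
\]
which by \eqref{N} excludes $u^*>N$.

Let $u\le N$ and $\sigma^2\le b$, and let $x_0$ range over a bounded set. Denote by $x$ and $\bar x$ the paths of $u$ with and without noise. By \eqref{voc} and Minkowski's inequality, the root mean squares of $x(t)$ and $\bar x(t)$ are at most $x_0+2(N+a)/b$. By Gronwall's inequality, that of $x(t)-\bar x(t)$ is at most $C\sigma\sqrt t\,e^{Lt}$. Therefore
\[
|V_\eps(x_0)-V_0(x_0)|\le C'\int_0^\infty e^{-\rho t}\min\big(1,\sigma\sqrt t\,e^{Lt}\big)\,dt\longrightarrow0 .
\]

Apply Lemma \ref{conv} with $I=(0,\infty)$, $P=(-\infty,0)$, $\nu_\eps=\eps x^2$ and $H=h(x)p-\ln(-p)-1-cx^2$. It gives $1/V_\eps'\to1/V_0'$ almost everywhere. Since $|1/V_\eps'|\le N$, we obtain $F_\eps\to F_0$ locally uniformly. Moreover $F_\eps'(y)\ge b-(N+a)e^{-y}$, so $F_\eps(y)\ge by-(N+a)$ for $y\ge0$. The argument of Section \ref{laplace} now applies.
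\end{proof}

\begin{thebibliography}{99}

\bibitem{Bar1} F.~Bartaloni, Existence of the optimum for shallow lake type models, arXiv:1606.06318.

\bibitem{Bar2} F.~Bartaloni, Existence of the optimum in shallow lake type models with hysteresis effect, \emph{J. Optim. Theory Appl.} 190 (2021).

\bibitem{CS} P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem{DH} C.~De Coster and P.~Habets, \emph{Two-Point Boundary Value Problems: Lower and Upper Solutions}, Elsevier, 2006.

\bibitem{FS} W.~H.~Fleming and H.~M.~Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{FlS} W.~H.~Fleming and P.~E.~Souganidis, Asymptotic series and the method of vanishing viscosity, \emph{Indiana Univ. Math. J.} 35 (1986).

\bibitem{JS} R.~Jensen and P.~E.~Souganidis, A regularity result for viscosity solutions of Hamilton--Jacobi equations in one space dimension, \emph{Trans. Amer. Math. Soc.} 301 (1987).

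\bibitem{KLS} G.~T.~Kossioris, M.~Loulakis and P.~E.~Souganidis, The deterministic and stochastic shallow lake problem, arXiv:1712.04210.

\bibitem{KZ} G.~Kossioris and C.~Zohios, The value function of the shallow lake problem as a viscosity solution of a HJB equation, \emph{Quart. Appl. Math.} 70 (2012).

\bibitem{KL23} A.~Koutsimpela and M.~Loulakis, On the optimally controlled stochastic shallow lake, arXiv:2309.02885.

\bibitem{KL24} A.~Koutsimpela and M.~Loulakis, Optimal control, viscosity approximation and Arrhenius Law for the shallow lake problem, arXiv:2401.07642.

\bibitem{MXZ} K.-G.~M\"aler, A.~Xepapadeas and A.~de Zeeuw, The economics of shallow lakes, \emph{Environ. Resour. Econ.} 26 (2003).

\bibitem{Wag} F.~O.~O.~Wagener, Skiba points and heteroclinic bifurcations, with applications to the shallow lake system, \emph{J. Econom. Dynam. Control} 27 (2003).

\end{thebibliography}

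\end{document}
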